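# Robust Multicovers in Real Time: The Price of Efficient Dispatching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution of Robust Min-$q$-Multiset Multicover places suppliers so that every demand scenario can be served once it is known completely. In practice, calls are assigned on arrival and suppliers become available again. We study this setting for demands in $\{0,1\}$. By a theorem of Feldman, Friedman and Pippenger, four times the robust optimum suffices if the dispatcher may use exponential time.

We show that efficient dispatching is far more expensive, assuming subexponentially secure unique signatures, which follow from a subexponential RSA assumption. There are instances of size $n$ on which every placement that a polynomial-size circuit can operate indefinitely needs $\Omega(2^{(\log n)^{1/27}})$ times the robust optimum. For a horizon of $T\ge n^2$ calls, the factor on these instances is $\Theta(\log T)$ until it reaches this value. The placement and the circuit may both be designed with unlimited computation. If UP has no quasi-polynomial circuits, a constant factor is already impossible for a single shift.

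The main tool is an unconditional theorem which compresses an exponentially large covering instance to quasi-polynomial size and preserves its robust feasibility.

## 1 Introduction

Covering models are a standard tool for staffing emergency services. In the model of Krumke, Schmidt and Streicher [15], suppliers are placed at locations, each supplier serves up to $q$ clients in adjacent regions, and the total demand is bounded by a budget $\Gamma$. They show that the problem is NP-hard and solve it by constraint generation. An extension to mobile medical units is given in [6]. For related two-stage problems, see [8] on approximation and [10] on complexity.

The model assigns clients after the whole scenario has been revealed, and it ignores the overlap of emergencies in time. A dispatcher has to answer each call immediately, and has to continue doing so while earlier calls are completed. The robust optimum is a meaningful staffing level only if a comparable number of suppliers can be operated in this way.

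Without limits on computation, this is possible. Robust feasibility is a vertex expansion condition, and Feldman, Friedman and Pippenger [9] proved that expanders admit online matchings with removals. Their strategy inspects exponentially many sets. Efficient strategies are known under stronger expansion hypotheses, by Aggarwal et al. [1] and by Bauwens and Zimand [5]. For routing in rapidly mixing networks, polylogarithmic overhead is achievable efficiently [12]. We are not aware of an earlier result that excludes polylogarithmic overhead under vertex expansion alone.

The classical lower bounds for online assignment [3, 4] do not apply, because they hide the graph from the algorithm. The hardness of online stochastic matching [19] concerns the computation of a policy from a given instance. In our setting the graph is fixed and known, and the planner may spend unlimited time on it. Only the rule used during operation has to be efficient.

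We prove that, under a standard cryptographic assumption, such rules lose more than every polylogarithmic factor. On our instances the loss over $T$ calls is $\Theta(\log T)$, for horizons from $n^2$ to $2^{2^{(\log n)^{1/27}}}$ (Theorem 4). The bound concerns the total number of suppliers, so choosing a different placement does not help. A weaker bound holds for a single shift under a worst-case assumption (Theorem 5).

The proof starts from a knockout tournament, in the spirit of the halving argument of [4]. The results of the matches are determined by unique signatures, so they can be verified but not predicted. To defeat preprocessing, one instance contains the tournaments for all keys. This instance is exponentially large, and the main work is to compress it (Theorem 6).

The compression requires control of all small sets with few neighbors, the objects studied in [7]. From Khot's quasi-random PCP [14] we borrow the use of homogeneous equations and of zero sets of Hadamard-encoded polynomials over a very large field. We also use the sum-check identities [17], the usual linearization of quadratic equations, and the low-degree test of Arora and Sudan [2]. The additional difficulty here is that Hall's condition must hold exactly, for exponentially many solutions at once.

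Section 2 defines the problem and states the results. Section 3 proves the compression theorem, and Section 4 derives the lower bounds. Two auxiliary proofs are given in Appendix A.

## 2 Problem definition and classifications

Fix $q\in\mathbb Z_{>0}$. A *unit instance* consists of a bipartite graph $G=(I\cup J,E)$ of locations $I$ and regions $J$, and a budget $1\le\Gamma\le|J|$. Every region has a neighbor and has demand $0$ or $1$. This is the case $a_j=0$, $b_j=1$ used for emergency doctors in [15].

We write $n=|I|+|J|$ and $x(A)=\sum_{i\in A}x_i$. Logarithms are to base two unless stated otherwise. A placement $x\in\mathbb Z_{\ge0}^I$ is *robust* if
$$q\cdot x(N(S))\ge\min\{|S|,\Gamma\}\qquad\forall S\subseteq J.$$
The minimum of $x(I)$ over robust placements is denoted by $\mathrm{OPT}$.

An *event* is a call from a region that has no open call, or the completion of an open call. A sequence of events is *admissible* if at most $\Gamma$ calls are open at any time. A call from $j$ must be assigned immediately and irrevocably to a location $i\in N(j)$ that holds fewer than $qx_i$ open calls.

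A *rule of size $\kappa$* is a Boolean circuit of size $\kappa$ together with an initial memory content. The circuit maps the memory, the current event and fresh random bits to a new memory content and a location. At its first illegal answer the rule *fails* and assigns nothing more. It *operates $x$ for $T$ calls* if it fails with probability at most $1/2$ on every admissible sequence with at most $T$ calls. Rules of polynomial size include all algorithms that use polynomial memory, precomputed tables included, and polynomial time per event.

**Problem 1** (Real-time $q$-Multiset Multicover).

**Instance:** A unit instance and positive integers $T$, $\kappa$ and $B$.

**Question:** Is there a placement $x$ with $x(I)\le B$ that some rule of size $\kappa$ operates for $T$ calls?

We first record two upper bounds. The theorem of [9] states that if every set $S$ of at most $2\Gamma$ left vertices of a bipartite graph has at least $2|S|$ neighbors, then every admissible sequence can be matched online. Splitting each location $i$ into $4qx_i$ vertices gives the following.

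**Observation 2.** If $x$ is robust, then some deterministic rule, possibly of exponential size, operates $4x$ indefinitely.

**Proposition 3.** If $x$ is an optimal robust placement, then a deterministic rule of size $(n+\log T)^{O(1)}$ operates $8\lceil\log T+3\rceil\,x$ for $T$ calls.

A logarithmic bound for games of bounded duration goes back to [5]. We include a proof in Appendix A. Our main result shows that this dependence on $T$ is necessary under the following assumption.

**Assumption 1** (Unique signatures). There are $\epsilon_0>0$, a deterministic polynomial-time verifier $V$ and, for all large $k$, a distribution on keys $Z\in\{0,1\}^k$ such that, with $L=\lfloor k^{\epsilon_0}\rfloor$, the following holds for all $1\le\mu<2^L$.

(a) For every $Z\in\{0,1\}^k$, the verifier $V(Z,\mu,\cdot)$ accepts at most one $\sigma\in\{0,1\}^k$. For a key drawn from the distribution it accepts exactly one, denoted by $\sigma_\mu$.

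(b) No circuit of size $2^{L^2}$ computes $\sigma_\mu$ from $Z,\sigma_1,\dots,\sigma_{\mu-1}$ with probability at least $2^{-L^2}$.

The construction of Micali, Rabin and Vadhan [18] provides such signatures if RSA with a random large prime exponent is subexponentially hard for circuits.

**Theorem 4.** *Under Assumption 1 there is a sequence of unit instances with $n\to\infty$ and the following property. Let $T^*=2^{2^{(\log n)^{1/27}}}$ and $n^2\le T\le T^*$. If a rule of size at most $T^*$ operates a placement $x$ for $T$ calls, then*
$$x(I)=\Omega(\log T)\cdot\mathrm{OPT},$$
*where the implied constant depends only on $q$.*

The bound $T^*$ exceeds every quasi-polynomial function of $n$, and Proposition 3 shows that the theorem is tight on the whole range. Taking $T=T^*$ gives the factor $\Omega(2^{(\log n)^{1/27}})$ for indefinite operation.

Recall that UP consists of the languages in NP that have a verifier with at most one witness per input.

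**Theorem 5.** *Suppose that some language in UP has no circuits of size $2^{(\log k)^{O(1)}}$ on inputs of length $k$. Then there is a sequence of unit instances with $n\to\infty$ on which every placement that a rule of polynomial size operates for $\Gamma$ calls has $\Omega((\log n)^{1/26})\cdot\mathrm{OPT}$ suppliers.*

## 3 Compressing an implicit instance

An *implicit instance* is a Boolean circuit of size $k\ge2$. Its accepted inputs $w$ are called *witnesses*. Two fixed subsequences of the input, of equal length, form the *names* $z_1(w)$ and $z_2(w)$. The instance is *feasible* if there is an injective map $w\mapsto z(w)\in\{z_1(w),z_2(w)\}$. This map need not be efficiently computable.

One should think of witnesses as regions and of names as locations with one supplier. The next theorem represents each witness by a set $B_w$ of regions and each name by a set $H_z$ of locations.

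**Theorem 6.** *For every feasible implicit instance and every integer $K\ge2$ there are a bipartite graph $(I\cup J,E)$, a vector $x\in\mathbb Z_{>0}^I$ and a positive integer $s$, with $|I|+|J|+x(I)+s\le 2^{O(\log^{12}k\,\log K)}$, such that the following holds.*

*(a) $x(N(S))\ge\min\{|S|,Ks\}$ for all $S\subseteq J$.*

*(b) Every witness $w$ has a set $B_w\subseteq J$, computable from $w$ in time polynomial in the size of the graph. We have $|B_w|\ge2s$, and $|B_w\cap B_{w'}|\le s/K$ for $w\ne w'$.*

*(c) There are sets of locations $A_w$ and $H_z$ with $x(A_w)\le8s/K$, $x(H_z)\le20s$ and $N(B_w)\subseteq A_w\cup H_{z_1(w)}\cup H_{z_2(w)}$.*

The sets $A_w$ have too little capacity to be of use for $B_w$. The locations they consist of serve another purpose: they absorb any small set of regions that does not come from witnesses.

### 3.1 Encoding the witnesses

Let $F$ be a field with $f=p^d$ elements, where the prime $p$ and the degree $d$ are fixed in (2) below. Let $\mathrm{Tr}\colon F\to\mathbb F_p$ be the trace and $\psi(\alpha)=\exp(2\pi\mathrm i\,\mathrm{Tr}(\alpha)/p)$. The multilinear extension of an array $v$ indexed by a Boolean cube is denoted by $\tilde v$. We frequently use that a nonzero polynomial of degree $m$ vanishes on at most a fraction $m/f$ of all points.

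Choose a sufficiently large $\nu=O(\log k)$. For a witness $w$, let $v_w$ be the following binary vector indexed by $\{0,1\}^\nu$. Its entry at $0$ is $1$. Further entries with prefix $00$ hold all wire values of the circuit. The entries with prefixes $01$ and $10$ hold $z_1(w)$ and $z_2(w)$. All unused entries are zero.

These vectors are described by homogeneous quadratic equations:

- $v_b^2=v_0v_b$ for every index $b$;
- $v_0v_c=v_0^2-v_av_b$ for every NAND gate with inputs $a,b$ and output $c$;
- the linear equations for copies, unused entries and acceptance, multiplied by $v_0$.

Since $v_0=0$ forces $v=0$, the nonzero solutions are exactly the nonzero multiples of the vectors $v_w$.

Replace each product $v_av_b$ by a variable $X_{ab}$ and add the equations $X_{ab}=X_{ba}$. A matrix $X$ over $F$ is *legal* if it satisfies this linear system and $X_{00}\in\mathbb F_p$. A symmetric matrix of rank one is a multiple of some $vv^{\mathsf T}$. Hence the legal matrices of rank one are exactly the matrices $\lambda v_wv_w^{\mathsf T}$ with $\lambda\in\mathbb F_p^*$.

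Write the linear system as $\sum_bW(\rho,b)X_b=0$, where $\rho,b\in\{0,1\}^{2\nu}$. For a matrix $X$ and $i=1,\dots,2\nu$, define
$$
\begin{aligned}
P_0(\rho,y)&=\tilde W(\rho,y)\tilde X(y),\\
P_i(\rho,y)&=P_{i-1}(\rho,y^{i\to0})+P_{i-1}(\rho,y^{i\to1}),\\
Q_X(\rho,y,\zeta)&=\zeta_{-1}\tilde X(y)+\sum_{i=0}^{2\nu}\zeta_iP_i(\rho,y).
\end{aligned}\tag{1}
$$
Here $y^{i\to b}$ is $y$ with its $i$-th coordinate set to $b$. The system holds if and only if $P_{2\nu}=0$. The map $X\mapsto Q_X$ is linear and injective. Its values lie in the space $\mathcal P$ of polynomials of degree at most $m$ in $m=6\nu+2$ variables. We abbreviate $Q_w=Q_{v_wv_w^{\mathsf T}}$.

A *test vector* $\varphi$ is obtained from uniform $\alpha_1,\alpha_2,\alpha_3\in F$ and $y_1,y_2,y_3\in F^\nu$ by setting $\langle\varphi,v\rangle=\sum_i\alpha_i\tilde v(y_i)$. A *seed* $\omega$ consists of the choices for three test vectors $\varphi_1,\varphi_2,\varphi_3$, a point $y\in F^{\nu-2}$ and values $c_1,c_2\in F$. Random seeds are uniform. Let $V_\omega$ be the $\mathbb F_p$-space of all $Q_X$ such that $X$ is legal and
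$$\varphi_i^{\mathsf T}X=0\ \ (i=1,2,3),\qquad \tilde X(0;0,1,y)=c_1X_{00},\qquad \tilde X(0;1,0,y)=c_2X_{00}.$$

**Lemma 7.** *Suppose $p>m+1$ and $f\ge m^3$.*

*(a) For every witness $w$, the event $Q_w\in V_\omega$ has probability between $f^{-5}$ and $2f^{-5}$. Conditioned on it, $y$ is uniform and $c_i=\widetilde{z_i(w)}(y)$ for $i=1,2$.*

*(b) If $X$ has rank at least two, then $\Pr[Q_X\in V_\omega]\le8f^{-6}$. If $w\ne w'$, then $\Pr[Q_w,Q_{w'}\in V_\omega]\le8f^{-6}$.*

*(c) There is $t=O(m^2)$, independent of $F$, such that every seed $\omega$ has a random linear form $e(Q)=\sum_{i=1}^te_iQ(u_i)$ with the following properties. Each $u_i$ is uniform in $F^m$. The value $\mathbb E\,\psi(e(Q))$ equals $1$ for $Q\in V_\omega$ and lies in $[0,2m/f]$ for $Q\in\mathcal P\setminus V_\omega$. The form is generated by $O(m)$ uniform choices from subsets of $F$ that do not depend on $\omega$.*

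*Proof.* For $v\ne0$ we have $\mathbb E\,\psi(\langle\varphi,v\rangle)=\Pr[\tilde v(y_1)=0]^3\in[0,f^{-2}]$. Averaging over an $F$-subspace $U$ gives
$$f^{-\dim U}\le\Pr[\varphi\perp U]\le f^{-\dim U}+f^{-2}.$$
For (a), take the span of $v_w$ and note that $y$ determines the required values $c_1,c_2$. For (b), take the span of two independent columns of $X$, or the span of $v_w$ and $v_{w'}$.

For (c), let $Q\in\mathcal P$ be arbitrary. Define $P_i$ by substituting unit vectors for $\zeta$ in $Q$, and define $\tilde X$ likewise with $\rho=0$. Then $Q\in V_\omega$ holds if and only if $\tilde X(0)\in\mathbb F_p$ and the following polynomial identities hold:

- the identities (1), with $Q$ in place of $Q_X$, and $P_{2\nu}=0$;
- $\tilde X(y)=(1-y_i)\tilde X(y^{i\to0})+y_i\tilde X(y^{i\to1})$ for all $i$;
- the five conditions of the seed, where $\varphi^{\mathsf T}X=0$ is written as $\sum_i\alpha_i\tilde X(y_i;\cdot)=0$.

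These identities are linear in $Q$, have degree at most $2m$ in their free variables, and contain $O(m)$ evaluations of $Q$ in total.

Substitute uniform values for the free variables and take a uniform $F$-linear combination of the differences of the two sides. Add $\gamma\tilde X(0)$, where $\gamma$ is a uniform element of trace zero. For the resulting form $e$, the value $\mathbb E\,\psi(e(Q))$ is zero if $\tilde X(0)\notin\mathbb F_p$. Otherwise it is the probability that all identities hold at the chosen values. This gives the stated bounds.

Finally, choose a uniform $u'\in F^m$ and express every evaluation $Q(u)$ by interpolation through $Q(u+u'),\dots,Q(u+(m+1)u')$. This does not change $e$ on $\mathcal P$, and it makes every evaluation point uniform. ∎

### 3.2 Counting words

A *line* is a map $\ell(\tau)=u_0+\tau(u-u_0)$, $\tau\in F$. For a random line, $u_0$ and $u$ are independent and uniform in $F^m$, so its points are pairwise independent.

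We use the low-degree test in the following form [2], see also [13]. There is an absolute integer $C\ge1$ such that the following holds for $0<\eta\le1/2$ and $f\ge(m/\eta)^C$. Suppose that a function $F^m\to F$ has expected agreement at least $\eta$ with the best polynomial of degree at most $m$ on a random line. Then it agrees with some member of $\mathcal P$ on at least a fraction $\eta^C$ of $F^m$.

We now fix the parameters, with $p$ prime:
$$r=200C(m+2)+1,\quad R=rt,\quad (2K)^{100R}\le p\le2(2K)^{100R},\quad d=400CR.\tag{2}$$
Put $\varepsilon=f^{-1/(100C)}=p^{-4R}$. The following standard consequence of the test is proved in Appendix A.

**Lemma 8.** *Let $Y(u)\subseteq F$, $u\in F^m$, be lists of size at most $\varepsilon^{-2}$. There is a set $\mathcal Q_0\subseteq\mathcal P$ of size at most $f^{1/10}$ such that all but a fraction $\varepsilon$ of the lines $\ell$ have the following property. Every polynomial $g$ of degree at most $m$ with $\Pr_\tau[g(\tau)\in Y(\ell(\tau))]\ge\varepsilon$ equals $Q\circ\ell$ for some $Q\in\mathcal Q_0$.*

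A *tag* is a pair $(u,\alpha)\in F^m\times F$. A *word* for a seed $\omega$ is an outcome of the following experiment.

1. Draw the form $e$ of Lemma 7(c) and an independent uniform point $u_0$. Let $\ell_i$ be the line with $\ell_i(0)=u_0$ and $\ell_i(1)=u_i$.
2. For $i\le t$ and $j\le r$, draw independent uniform $\tau_{ij},\alpha_{ij}\in F$. The $R$ tags of the word are the pairs $(\ell_i(\tau_{ij}),\alpha_{ij})$.

Every seed has the same number $M$ of equally likely words. Let $\mathcal G$ be the space of tuples $(g_1,\dots,g_t)$ of univariate polynomials of degree at most $m$ with $g_1(0)=\dots=g_t(0)$. A word is *valid* if
$$\sum_{i,j}\alpha_{ij}g_i(\tau_{ij})=\sum_ie_ig_i(1)\qquad\forall g\in\mathcal G.$$
For a set $A$ of tags, define
$$\pi_A(\omega)=|\mathcal G|\cdot\Pr[\text{the word is valid and all its tags lie in }A\mid\omega],$$
and let $\hat A(Q)=\mathbb E_{u,\alpha}[1_A(u,\alpha)\psi(\alpha Q(u))]$.

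**Lemma 9.** *Let $A$ be a set of tags of density $\delta$, and let $Q^*\in\mathcal P$. There is a set $\mathcal Q\subseteq\mathcal P$ of size at most $f^{1/8}$, containing $Q^*$ and closed under multiplication by $\mathbb F_p$, such that for every seed*
$$\Big|\pi_A(\omega)-\sum_{Q\in\mathcal Q\cap V_\omega}\hat A(Q)^R\Big|\le p^{-3R}.\tag{3}$$
*Moreover, $\sum_{Q\in\mathcal Q}|\hat A(Q)|^R\le2\delta^{R-1}$ and $\pi_A(\omega)\le3^t\delta$.*

*Proof.* Put $\hat A_u(c)=\mathbb E_\alpha[1_A(u,\alpha)\psi(\alpha c)]$ and $\hat A_\ell(g)=\mathbb E_\tau\hat A_{\ell(\tau)}(g(\tau))$. Expanding the indicator of validity in characters of $\mathcal G$ gives
$$\pi_A(\omega)=\mathbb E_{e,u_0}\sum_{g\in\mathcal G}\psi\Big(-\sum_ie_ig_i(1)\Big)\prod_{i=1}^t\hat A_{\ell_i}(g_i)^r.\tag{4}$$

By Parseval's identity, the lists $Y(u)=\{c:|\hat A_u(c)|\ge\varepsilon\}$ have size at most $\varepsilon^{-2}$. Take $\mathcal Q_0$ from Lemma 8, and let $\mathcal Q$ consist of the $\mathbb F_p$-multiples of the members of $\mathcal Q_0\cup\{Q^*\}$. Its size is at most $p(f^{1/10}+1)\le f^{1/8}$.

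The functions $\psi(\alpha Q(u))$ are unit vectors whose pairwise inner products lie in $[0,m/f]$. Any collection of at most $f/m$ of them therefore has a Gram matrix of norm at most $2$. Thus $\sum_{Q\in\mathcal Q}|\hat A(Q)|^2\le2\delta$. Together with $|\hat A(Q)|\le\delta$, this proves the bound on the sum of $R$-th powers.

The same argument applies on a line $\ell$. Let $\delta_\ell=\hat A_\ell(0)$, and call $g$ *heavy* if $|\hat A_\ell(g)|\ge2\varepsilon$. There cannot be $\varepsilon^{-2}$ heavy polynomials, since their squared coefficients would sum to at least $4$. Hence the squared coefficients of all heavy polynomials sum to at most $2$. The other polynomials satisfy
$$\sum_{g\text{ not heavy}}|\hat A_\ell(g)|^{r-1}\le f^{m+1}\varepsilon^{(r-1)/2}=1/f.\tag{5}$$
As $|\hat A_\ell(g)|\le\delta_\ell$, we obtain $\sum_g|\hat A_\ell(g)|^r\le3\delta_\ell$. So the inner sum in (4) has absolute value at most $3^t\delta_{\ell_1}$, and $\pi_A(\omega)\le3^t\delta$.

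It remains to prove (3). Each $\ell_i$ is a uniformly random line, even for fixed $\omega$. Call the choice of $(e,u_0)$ *good* if the following hold.

(i) Every heavy polynomial on every $\ell_i$ is the restriction of a member of $\mathcal Q$.

(ii) Distinct members of $\mathcal Q$ have distinct values at $u_0$.

(iii) $|\hat A_{\ell_i}(Q\circ\ell_i)-\hat A(Q)|\le f^{-1/4}$ for all $i$ and all $Q\in\mathcal Q$.

A heavy polynomial takes a value in $Y(\ell(\tau))$ for at least a fraction $\varepsilon$ of all $\tau$. So (i) fails with probability at most $t\varepsilon$. Condition (ii) fails with probability at most $|\mathcal Q|^2m/f$. By Chebyshev's inequality, (iii) fails with probability at most $t|\mathcal Q|f^{-1/2}$. The total is at most $3t\varepsilon$.

Consider a good choice. By (i) and (5), the terms in which some $g_i$ is not a restriction of a member of $\mathcal Q$ contribute at most $t3^t/f$ in absolute value. In every other term, (ii) forces all $g_i$ to come from the same $Q$. By (iii), the inner sum in (4) therefore differs from
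$$\sum_{Q\in\mathcal Q}\psi(-e(Q))\,\hat A(Q)^R$$
by at most $t3^t/f+Rf^{-1/8}$. For an arbitrary choice, the difference is at most $3^t+2$.

Now take expectations and apply Lemma 7(c), which adds an error of at most $4m/f$. The total error is at most $12R3^t\varepsilon\le p^{-3R}$. ∎

### 3.3 The compressed instance

*Proof of Theorem 6.* A *region* consists of a seed and a sequence of $12d$ valid words for this seed. Its tags are the tags of these words. Let $M_0$ be the number of seeds, and put
$$h=p^{1-R},\qquad \Delta=M_0f^{-5}\,(hM/|\mathcal G|)^{12d},\qquad s=\lfloor\Delta/3\rfloor.$$
We have $M\ge f^{m+2R}$, $|\mathcal G|\le f^R$, $h\ge1/f$ and $M_0\ge f^5$. Hence $\Delta\ge f^{m+R}$ and $s\ge\Delta/4$. The number of regions with seed in a set $\mathcal E$ and all tags in $A$ is exactly
$$\Delta f^5\cdot\mathbb E_\omega\big[1_{\mathcal E}(\omega)\,(\pi_A(\omega)/h)^{12d}\big].\tag{6}$$

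There are two kinds of locations.

- A *tag location* is an orbit $\{(u,\lambda\alpha):\lambda\in\mathbb F_p^*\}$. It receives $\lfloor\Delta p/(Kf^{m+1})\rfloor$ suppliers for each of its elements.
- A *hub* is a pair $(y,c)\in F^{\nu-2}\times F$. It receives $\lceil4\Delta/f^{\nu-2}\rceil$ suppliers.

A region is adjacent to the orbits of its tags and to the hubs $(y,c_1)$ and $(y,c_2)$ of its seed.

We have $R=O(m^3)$ and $\log f=O(R^2\log K)$. A region is described by $O(R^2)$ field elements. This gives the claimed size.

Let $A$ be a union of orbits, and write its density as $\theta/p$. Then
$$\frac{\Delta\theta}{2K}\le x(A)\le\frac{\Delta\theta}{K},\qquad\quad \frac{\pi_A(\omega)}h\le2\theta^{R-1}+p^{-2R},\tag{7}$$
where the last bound is from Lemma 9. For $\theta\le2K^2$ it is at most $(2K)^{2R}\le p^{1/50}$. Thus
$$(\pi_A(\omega)/h)^{12d}\le f^{1/4}\qquad\text{if }\theta\le2K^2.\tag{8}$$

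*Parts (b) and (c).* Let
$$A_w=\{(u,\alpha):\mathrm{Tr}(\alpha Q_w(u))=0\},\qquad H_z=\{(y,\tilde z(y)):y\in F^{\nu-2}\}.$$
Let $B_w$ consist of the regions with $Q_w\in V_\omega$ and all tags in $A_w$. The set $A_w$ is a union of orbits of density at most $1/p+m/f\le2/p$. Hence $x(A_w)\le2\Delta/K$. Also $x(H_z)\le5\Delta$, and (c) follows from Lemma 7(a).

The indicator of $A_w$ is the average of $\psi(\lambda\alpha Q_w(u))$ over $\lambda\in\mathbb F_p$. So all coefficients $\hat A_w(Q)$ are nonnegative, and they are at least $1/p$ on the $p$ multiples of $Q_w$. Lemma 9 with $Q^*=Q_w$ gives $\pi_{A_w}(\omega)\ge h(1-p^{-2R})$ whenever $Q_w\in V_\omega$. By (6) and Lemma 7(a), $|B_w|\ge2\Delta/3\ge2s$. By (6), (8) and Lemma 7(b), $|B_w\cap B_{w'}|\le8\Delta f^{-3/4}\le s/K$.

*Part (a).* By monotonicity it suffices to consider $|S|\le Ks$. Let $A$ be the union of the orbits adjacent to $S$, with density $\delta=\theta/p$. If $\theta\ge2K^2$, then $x(A)\ge K\Delta\ge|S|$.

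Suppose that $\theta\le p^{-1/2}$. Then $\pi_A/h\le1/p$ by (7), and also $\pi_A/h\le3^t\delta/h\le\theta f$. Using the second bound for one word and the first for all others, we get
$$|S|\le\Delta f^5\cdot\theta f\cdot p^{1-12d}\le\frac{\Delta\theta}{2K}\le x(A).$$

In the remaining case, $p^{-1/2}<\theta<2K^2$. Take $\mathcal Q$ from Lemma 9 with $Q^*=0$, and let $\mathcal W$ be the set of witnesses with $Q_w\in\mathcal Q$. We distinguish three types of seeds.

*Type 1: $\mathcal Q\cap V_\omega=\{0\}$.* Here (3) gives $\pi_A/h\le\theta^R/p+p^{-2R}\le p^{-1/2}$. By (6), at most $\Delta/f$ regions of $S$ have such a seed.

*Type 2: $\mathcal Q\cap V_\omega=\mathbb F_pQ_w$ for some $w\in\mathcal W$, and $\widetilde{z(w)}(y)\ne\widetilde{z(w')}(y)$ for all other $w'\in\mathcal W$.* Let $\delta'\le1/p+m/f$ be the density of $A\cap A_w$. Since $A$ is a union of orbits, every $\lambda\in\mathbb F_p^*$ satisfies
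$$\hat A(\lambda Q_w)=\delta'-\frac{\delta-\delta'}{p-1}.$$
This has absolute value at most $1/p+m/f$. Thus (3) gives
$$\pi_A(\omega)/h\le(1+pm/f)^R+p^{-1/2}\le1+2p^{-1/2},$$
and so $(\pi_A(\omega)/h)^{12d}\le2$.

Assign each region of $S$ with such a seed to its adjacent hub $(y,\widetilde{z(w)}(y))$. By the definition of this type, a hub receives regions for only one witness. By (6) and Lemma 7(a), it receives at most $4\Delta/f^{\nu-2}$ of them. So the hubs in $N(S)$ serve all regions of this type.

*Type 3: all other seeds.* For such a seed, one of three events occurs:

- $\mathcal Q\cap V_\omega$ contains some $Q_X$ with $X$ of rank at least two;
- it contains $Q_w$ and $Q_{w'}$ for two distinct witnesses;
- it contains $Q_w$, and $\widetilde{z(w)}(y)=\widetilde{z(w')}(y)$ for another $w'\in\mathcal W$.

The map $z$ is injective, so the two polynomials in the last event are distinct. By Lemma 7, this type has probability at most
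$$\big(8|\mathcal Q|+8|\mathcal Q|^2+2m|\mathcal Q|^2\big)f^{-6}\le f^{-11/2}.$$
By (6) and (8), at most $\Delta f^{-1/4}$ regions of $S$ have such a seed.

Types 1 and 3 together account for at most $2\Delta f^{-1/4}\le\Delta\theta/(2K)\le x(A)$ regions. Hence $|S|\le x(N(S))$. ∎

## 4 Lower bounds for efficient rules

A planner could place additional suppliers only at the tag locations of Theorem 6. We first rule this out by letting every location play every role equally often.

**Lemma 10.** *Let $(I\cup J,E)$ and $x$ satisfy $x(N(S))\ge\min\{|S|,\Gamma\}$ for all $S\subseteq J$, where $J\neq\emptyset$ and $\Gamma\ge2$. Split each location $i$ into $3x_i$ slots, and let $D=3x(I)$. There is a bipartite graph $(I'\cup J',E')$ with at most $|J|D^{O(\log\Gamma)}$ vertices, which is a union of region-disjoint copies of the split graph, such that:*

*(a) $|N(S)|\ge\min\{|S|,\Gamma\}$ for all $S\subseteq J'$;*

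*(b) in a uniformly random copy, each fixed slot is a uniformly random element of $I'$.*

*Proof.* For every prime power $D'$ and every odd $g\ge3$, there is a $D'$-regular bipartite graph with $2D'^g$ vertices and girth at least $g+5$ [16]. Put $l=\lfloor\log\Gamma\rfloor+1$, and take $D\le D'\le2D$ and $g=4l+1$. Decompose this graph into perfect matchings and keep one matching for each slot. One side is $I'$. Every vertex on the other side represents a copy, whose slots are its partners in the respective matchings. This gives (b).

Every nonempty family of at most $\Gamma$ copies has a member that shares at most two locations with the others. Otherwise, starting from any member, there would be $2^l>\Gamma$ non-backtracking walks of length $2l$ ending in the family. Their ends are distinct by the girth bound, which is impossible.

Now let $|S|\le\Gamma$, and choose such a member among the copies meeting $S$. Every nonempty subset $S'$ of its regions in $S$ has at least $3|S'|-2\ge|S'|$ unshared neighbors. By Hall's theorem these regions can be matched to unshared locations. Removing the copy and continuing proves (a). ∎

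**Definition 11.** A *certified sequence* of depth $L$ and size $k\ge L$ consists of circuits $V(Z,\mu,\sigma)$ and $\beta(Z,\sigma)\in\{0,1\}$ of size at most $k$, and a distribution on keys $Z$. For every $Z$ and $1\le\mu<2^L$, at most one *certificate* $\sigma_\mu$ is accepted. For keys from the distribution, all certificates exist. Put $\beta_\mu=\beta(Z,\sigma_\mu)$. The sequence is *unpredictable for size $\kappa$* if all $\mu$ and all Boolean circuits $\Phi$ of size $\kappa$ satisfy
$$\big|\mathbb E\,(-1)^{\Phi(Z,\sigma_1,\dots,\sigma_{\mu-1})+\beta_\mu}\big|\le2^{-L-1}.$$

**Lemma 12.** *There is an absolute constant $C'$ with the following property. Consider a certified sequence of depth $L$ and size $k$, and an integer $K\ge L^2$. There is a unit instance with locations $I'$ such that*
$$\mathrm{OPT}\le|I'|,\qquad n\ge k,\qquad\log n=O(\log^{24}k\,\log^2K).$$
*Its budget is $\Gamma=Ks$ for some $s\le n$. Suppose that the sequence is unpredictable for size $(2^L\kappa n)^{C'}$, and let $100\le l\le L$. If a rule of size $\kappa$ operates $x'$ for $2^ls$ calls, then $q\,x'(I')\ge l|I'|/300$.*

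*Proof.* Consider a knockout tournament with $2^L$ players. Number its matches in post-order. Given a key $Z$, the bit $\beta_\mu$ says whether the left or the right participant wins match $\mu$.

*The instance.* A witness consists of a key $Z$, a match $\mu$, a player $u$ below its left side, a player $v$ below its right side, and certificates showing that $u$ and $v$ have won all their earlier matches. Unused input bits must be zero. The two names are $(Z,u)$ and $(Z,v)$. This is an implicit instance of size $k^{O(1)}$. Since certificates are unique, each pair $(Z,\mu)$ has at most one witness $w_\mu$.

Map a witness to the name of the loser if $\sigma_\mu$ exists, and to $(Z,u)$ otherwise. The chosen name occurs in no witness of a later round. So the map is injective, and the implicit instance is feasible.

Apply Theorem 6, and then Lemma 10 with $\Gamma=Ks$. One supplier per location is robust, so $\mathrm{OPT}\le|I'|$. The size bounds follow from the two constructions.

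*The calls.* Choose a uniformly random copy and, independently, a key $Z$. Play the first $2^l-1$ matches, which form a tournament with $l$ rounds. For match $\mu$, call the first $s$ regions of $B_{w_\mu}$ in the chosen copy that have no open call. Afterwards, complete the calls of all matches previously won by the loser.

During a match in round $i$, the two participants have $i-1$ wins each. Each other undefeated player with a win is waiting after one of the rounds $i,\dots,l-1$, and there is at most one for each of these rounds. Including the current match, at most $1+(l-1)(l-i+2)\le l^2\le K$ matches have open calls. By Theorem 6(b), the required $s$ regions are always available. The sequence is admissible and has fewer than $2^ls$ calls.

*The load.* Put $\lambda=q\,x'(I')/|I'|$. By Lemma 10(b), for every fixed key, the slots of a set $A$ of original locations have expected capacity $3\lambda x(A)$ in the chosen copy.

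For a side $b\in\{0,1\}$, let $Y_{\mu,b}$ count the calls of match $\mu$ assigned to slots of $H_z$, where $z$ is the name of the participant on side $b$. The rule succeeds with probability at least $1/2$. Theorem 6(c) therefore gives
$$\mathbb E[Y_{\mu,0}+Y_{\mu,1}]\ge\frac s2-\frac{24\lambda s}K.\tag{9}$$
Let $U_{\mu,b}$ indicate that this participant becomes the champion. The calls of the champion's matches are never completed. Again by Theorem 6(c),
$$\sum_{\mu,b}\mathbb E[Y_{\mu,b}U_{\mu,b}]\le60\lambda s.\tag{10}$$

*Unpredictability.* If $\mu$ is in round $i$, then $U_{\mu,b}$ is a product of $l-i+1$ indicators. Each prescribes one bit $\beta_{\mu'}$, where $\mu'$ is $\mu$ or one of its ancestors. Multiply $Y_{\mu,b}/s$ by these indicators in increasing order of $\mu'$.

Before the factor for $\mu'$ is included, the product lies in $[0,1]$. For a fixed copy and fixed random bits of the rule, it can be computed from $Z,\sigma_1,\dots,\sigma_{\mu'-1}$ by simulating the calls and the rule. This takes a circuit of size $(2^L\kappa n)^{O(1)}$.

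The product is an average of Boolean threshold tests on this circuit. Applying Definition 11 to these tests and to a constant circuit shows that the next factor halves the expectation, up to an error of $2^{-L-2}$. Summing the geometric series of errors yields
$$\mathbb E[Y_{\mu,b}U_{\mu,b}]\ge2^{-(l-i+1)}\,\mathbb E[Y_{\mu,b}]-2^{-L-1}s.$$
Round $i$ has $2^{l-i}$ matches. Summing over all matches and both sides, and using (9) and (10), we obtain
$$60\lambda\ge\frac l2\Big(\frac12-\frac{24\lambda}K\Big)-1.$$
Since $K\ge l\ge100$, this implies $\lambda\ge(l-4)/288\ge l/300$. ∎

*Proof of Theorem 4.* Extend the key of Assumption 1 by a uniform string $\rho\in\{0,1\}^k$, and let $\beta_\mu=\langle\rho,\sigma_\mu\rangle\bmod2$. This is a certified sequence of depth $L=\lfloor k^{\epsilon_0}\rfloor$ and size $k^{O(1)}$. The signatures do not depend on $\rho$.

By the Goldreich–Levin theorem [11], a circuit of size $\kappa$ that has correlation $\eta$ with $\langle\rho,\sigma_\mu\rangle$ yields a circuit of size $\kappa(k/\eta)^{O(1)}$ that finds $\sigma_\mu$ with probability $(\eta/k)^{O(1)}$. By Assumption 1(b), the sequence is therefore unpredictable for size $2^{3C'L}$ when $k$ is large.

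Apply Lemma 12 with $K=L^2$. Then $\log n=O(\log^{26}k)$. For large $k$ this gives $n\le2^L$ and $T^*\le2^L$, so the lemma applies to rules of size $T^*$.

Given $n^2\le T\le T^*$, put $l=\lfloor\log(T/n)\rfloor$. Then $2^ls\le T$ and $\frac12\log T-1\le l\le L$. Every placement operated for $T$ calls thus has at least $l\cdot\mathrm{OPT}/(300q)$ suppliers. ∎

*Proof of Theorem 5.* Fix an unambiguous verifier for the hard language. Circuits that compute every bit of the witness on all yes-instances give a circuit for the language. Hence, for infinitely many input lengths $k$, some witness bit cannot be computed on all yes-instances by a circuit of size $2^{\log^{28}k}$.

Put $L=\lceil\log k\rceil$. For large such $k$, there is a distribution on yes-instances under which all circuits of size $2^{\log^{27}k}$ have correlation at most $2^{-L-1}$ with this bit. Otherwise, the minimax theorem would give a distribution on circuits with that correlation on every yes-instance. The majority of $O(k4^L)$ samples would then compute the bit on all of them.

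Let a key consist of $2^L-1$ independent instances from this distribution. Let $\sigma_\mu$ be the witness of the $\mu$-th instance and $\beta_\mu$ its hard bit. The other instances and their witnesses are independent of the $\mu$-th one and can be fixed in a predicting circuit. So this certified sequence is unpredictable for size $2^{\log^{27}k}$.

Apply Lemma 12 with $K=2^L$ and $l=L$, so that $2^ls=\Gamma$. Again $\log n=O(\log^{26}k)$. For $\kappa=n^{O(1)}$ and large $k$, the required unpredictability holds. Finally, $L=\Omega((\log n)^{1/26})$. ∎

**Remark 13.** The graphs of Theorem 4 satisfy $|N(S)|\ge\min\{|S|,\Gamma\}$. Duplicating every location $c\ge4$ times yields the hypothesis of [9] with expansion factor $c/2$. Under Assumption 1, the resulting online matching game has no winning strategy of polynomial size, even if $c$ is an arbitrary fixed power of $\log n$.

## 5 Conclusion

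The robust multicover optimum determines the staff needed in real time up to a constant factor if the dispatcher's computation is unrestricted. Assuming subexponentially secure unique signatures, it does not determine it up to any polylogarithmic factor if the dispatcher is efficient. On our instances, and for the horizons of Theorem 4, no amount of planning improves on a layered greedy rule by more than a constant factor.

The instances are algebraic and do not resemble street networks. The sequences that force a superpolylogarithmic loss are very long, as Proposition 3 shows they must be. We have not optimized the exponent $1/27$. It remains open whether the loss can be polynomial in $n$, and whether a superpolylogarithmic loss follows from a worst-case assumption.

## A Auxiliary proofs

*Proof of Proposition 3.* Divide the capacity into layers, each with $8qx_i$ slots at location $i$. A call is offered to the layers in order until one accepts it.

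Every layer works in phases. A phase ends as soon as $\Gamma$ distinct regions have been offered to the layer in this phase. Slots that are occupied at the start of a phase stay blocked until its end. An offered region uses the slot reserved for it in the current phase, if there is one. Otherwise it reserves an adjacent slot that is neither blocked nor reserved. If no such slot exists, it is rejected.

Let $S$ be the set of regions rejected in one phase. All slots adjacent to $S$ are blocked or reserved, so $8\min\{|S|,\Gamma\}\le2\Gamma$. Hence $|S|\le\Gamma/4$. A completed phase of the next layer therefore meets at least four phases of this layer, and at least three of them end during it. So the number of completed phases drops by a factor of three from layer to layer. From layer $\lfloor\log_3T\rfloor+2$ on, no phase is completed.

A layer in its first phase has no blocked slots. It therefore rejects at most one eighth of the distinct regions offered to it. Thus at most $\log_3T+\log_8T+3\le\log T+3$ layers are used. Each layer stores $O(\Gamma)$ entries, and $x_i\le\Gamma$ by optimality. This gives the size of the rule. ∎

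*Proof of Lemma 8.* Put $\eta=\varepsilon^5$ and $\gamma=\eta^C/2$. Let $\mathcal Q_0$ consist of all $Q\in\mathcal P$ with $\Pr_u[Q(u)\in Y(u)]\ge\gamma$.

The graphs of distinct polynomials meet over at most a fraction $m/f$ of the points. By inclusion–exclusion, any $a$ members of $\mathcal Q_0$ satisfy $a\gamma-a^2m/f\le\varepsilon^{-2}$. This fails for $a=\lceil2\varepsilon^{-2}/\gamma\rceil\le f^{1/10}$, which proves the size bound.

Delete the values $Q(u)$, $Q\in\mathcal Q_0$, from every list $Y(u)$. Suppose that more than a fraction $\varepsilon$ of the lines carry a polynomial $g$ that violates the claim. Each such $g$ still agrees with the reduced lists on at least a fraction $\varepsilon-|\mathcal Q_0|m/f\ge\varepsilon/2$ of its line.

Define a function on $F^m$ by choosing a uniform element of each nonempty reduced list. Where the list is empty, use the $(m+1)$-th power of the first coordinate. The expected agreement on a random line is at least $\varepsilon\cdot(\varepsilon/2)\cdot\varepsilon^2\ge\eta$. Fix a choice that attains this value.

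Since $(m/\eta)^C\le\varepsilon^{-6C}\le f$, the low-degree test gives a polynomial $Q\in\mathcal P$ that agrees with the function on at least a fraction $2\gamma$ of the points. Points with empty lists contribute at most $(m+1)/f<\gamma$. So $Q$ agrees with the reduced lists on at least a fraction $\gamma$ of the points. This puts $Q$ in $\mathcal Q_0$, although the values of all members of $\mathcal Q_0$ were deleted, a contradiction. ∎
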